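# Uncomputability of Sharp Bounds on the Distribution of Treatment Effects under Concave Response with Three Treatment Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape restrictions are a standard way to tighten bounds on the distribution of treatment effects (DTE) when only marginal distributions are identified. I show that for one familiar restriction the sharp bounds cannot in general be computed. Consider three equally spaced treatment levels, a scalar outcome, and nondecreasing concave individual responses. Let the three marginal distributions be histograms with rational parameters. No algorithm separates the cases in which the DTE at a given positive threshold is point-identified from those in which its sharp bounds are almost $[0,1]$. For one fixed triple of histograms, the sharp lower bound is a noncomputable number. I also consider the open problem of describing the identification region of the entire DTE from two marginal distributions. Under concave or convex response with a known baseline outcome, membership in this region is undecidable for histograms. Under monotone response alone, or with no restriction, it is undecidable for finite mixtures of Cantor distributions, which are continuous but singular. Finally, for histograms compatible with the three-level model, imposing the restriction only with probability $\theta<1$ gives bounds that linear programs approximate with an explicit error.

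## 1 Introduction

This paper asks whether the information that marginal distributions and shape restrictions carry about the distribution of treatment effects (DTE) can always be extracted. For a difference $\Delta$ of two potential outcomes, the DTE is the function
$$F_\Delta(\delta)=\Pr(\Delta\le\delta).$$
An experiment reveals the distribution of each potential outcome but not their joint distribution, so the DTE is usually only partially identified.

With two potential outcomes and one value of $\delta$, the problem is well understood. Fan and Park (2010) applied the bounds of Makarov (1981). Kim (2014) used optimal transportation to add support restrictions, with formulas for monotone treatment response (MTR) and for concave and convex response. Côté and Wang (2026) constructed extremal joint distributions under MTR, and also treated intermediate treatment levels.

Two questions remain. The first concerns concave response, a restriction introduced by Manski (1997). Concavity links at least three potential outcomes. Kim reduces the problem to two by assuming that panel data reveal everyone's baseline outcome. An ordinary three-arm experiment has no such link. What are the sharp bounds then?

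The second concerns the DTE as a function. Pointwise bounds do not say which functions $F_\Delta$ are compatible with the marginal distributions. Firpo and Ridder (2019) obtained outer bounds. Kim (2014, Section 2.2) and Marx (2024) state the exact description as an open problem, and Tan et al. (2026) return to it. Chaudhary and Khandelwal (2026) describe the region for two uniform marginals by an infinite family of inequalities. Is there a general description that can be checked?

I give negative answers, in the following cases. In a three-arm experiment with equally spaced levels and histogram marginals, no algorithm approximates the sharp lower bound under concave response to within any fixed error below $1/2$. The trivial guess $1/2$ already has error at most $1/2$. For one fixed experiment, the bound is a noncomputable number. In Kim's own two-outcome model of concave or convex response, no algorithm decides whether a given histogram is a possible distribution of effects. The same holds under MTR alone and with no restriction, if histograms are replaced by finite mixtures of Cantor distributions.

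These results come from one representation theorem. Any solvable finite system of linear relations among bounded unknown functions and their rescaled pieces can be written into three histograms. The identification region of $F_\Delta(\delta)$ is then an affine image of the set of integrals of one of the unknowns. Such systems can express the correspondence problem of Post (1946).

The earlier hardness results that I know of in this area concern finite problems, which can always be solved given enough time. Examples are Haus (2015) on dependence bounds, Altschuler and Boix-Adserà (2021) on transportation with many marginals, and Boushehrian et al. (2026) on instrumental variable bounds. Here there are only three distributions on the real line, and no amount of time suffices. The closest precedent for the representation theorem is De Loera and Onn (2006), who represent every finite linear program as a three-way transportation problem. The underlying coupling problem is joint mixability (Wang and Wang (2016)), combined with the order constraint of Chen et al. (2022).

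Section 2 gives the setup and introduces linear systems. Section 3 states the representation theorem and applies it to economic examples. Section 4 concludes. Proofs are in the appendices.

## 2 Basic Setup, DTE Bounds and Computability

### 2.1 Basic Setup

Let $t_0<t_1<t_2$ be rational input levels. The potential outcomes are $Y_0,Y_1,Y_2$, with marginal distributions $\mu_0,\mu_1,\mu_2$, and the treatment effect is $\Delta=Y_2-Y_1$. *Concave treatment response* requires $\Pr((Y_0,Y_1,Y_2)\in C)=1$, where
$$C=\left\{y:\ y_0\le y_1\le y_2,\quad \frac{y_2-y_1}{t_2-t_1}\le\frac{y_1-y_0}{t_1-t_0}\right\}.$$
*Convex treatment response* reverses the last inequality. As in Kim (2014), both restrictions include monotonicity.

**Example 1** (Three-arm experiment). The levels are equally spaced, and the researcher knows $\mu_0,\mu_1,\mu_2$. These are *compatible* if some joint distribution on $C$ has them as marginals. The identification region of $F_\Delta(\delta)$ is its set of values over all such joint distributions. Its infimum is the sharp lower bound $F^L_\Delta(\delta)$.

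**Example 2** (Known baseline). Everyone has $Y_0=0$, and the researcher knows $\mu_1$ and $\mu_2$. This is Example 2 of Kim (2014) with a constant baseline. Concave response becomes
$$0\le\Delta\le\frac{t_2-t_1}{t_1-t_0}\,Y_1 .$$
The identification region of the entire DTE is the set of distributions of $\Delta$ that are consistent with $\mu_1$, $\mu_2$ and the restriction.

**Example 3** (MTR or no restriction). There are only two potential outcomes, with known $\mu_1$ and $\mu_2$. Either $Y_2\ge Y_1$ is imposed or nothing is. The identification region is defined as in Example 2.

To ask what can be computed, the distributions must have finite descriptions. Let $\lambda$ be either the uniform distribution or the middle-thirds Cantor distribution on $[0,1]$. A *$\lambda$-mixture* is a finite mixture, with rational weights, of images of $\lambda$ under nonconstant affine maps with rational coefficients. I call it a *histogram* in the uniform case and a *Cantor mixture* in the other.

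**Assumption 1.** Every given distribution is a $\lambda$-mixture whose weights and affine maps are known exactly.

There is therefore no sampling or rounding error. Histograms satisfy the absolute continuity assumed by Kim (2014). Cantor mixtures have continuous distribution functions but no densities.

### 2.2 DTE Bounds with Two Marginal Distributions

Let $F_d$ be the distribution function of $\mu_d$. In Example 3 with continuous marginals and no restriction, the sharp lower bound is Makarov's,
$$\sup_y\max\{F_2(y)-F_1(y-\delta),0\}.$$
For histograms this is a maximum over finitely many points. Under MTR, Kim (2014) replaces it by a sum of similar terms along a sequence of points.

Duality also applies to the problems studied here, and describes their solutions by infinitely many inequalities. The question is whether any such description can be turned into a procedure that terminates.

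### 2.3 Computability and Linear Systems

A question is *undecidable* if no algorithm answers it correctly for every input. A real number is *computable* if an algorithm, given $n$, returns a rational number within $1/n$ of it.

The only result on computability that I import is the following. A *word* is a finite, possibly empty, string of the letters 1 and 2.

**Lemma 1** (Post's problem with a fixed list). *There is a finite list of pairs of words $(u_i,w_i)$ for which the following question is undecidable: given a pair of words $(u,w)$, are there $n\ge0$ and indices $i_1,\dots,i_n$ with*
$$u_{i_1}\cdots u_{i_n}u=w_{i_1}\cdots w_{i_n}w\ ?$$

This is the modified correspondence problem of Hopcroft and Ullman (1979, Section 8.5), applied to a universal machine, with words reversed and coded in two letters. See also Halava et al. (2007, Theorem 6) and Rote (2024, Section 2.10). I fix such a list and call $(u,w)$ *matchable* when the answer is yes.

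Let $k=2^m$. Let $T_0,\dots,T_{k-1}$ be the increasing affine maps from $[0,1]$ onto its $k$ equal subintervals in the uniform case, and onto the $k$ intervals of the $m$th stage of the Cantor construction in the other. Write $T_\#$ for the image of a measure under $T$. In both cases, $T_{i\#}\lambda$ is $k$ times the restriction of $\lambda$ to $T_i[0,1]$.

A *linear system* has finitely many unknown measurable functions $f_j:[0,1]\to[0,1]$, one of which is denoted by $h$. It consists of finitely many affine equations and weak inequalities, with rational coefficients, in the quantities $f_j(x)$ and $f_j(T_ix)$. They must hold for $\lambda$-almost every $x$. Its *value set* is
$$S=\left\{\int h\,d\lambda:\ h\text{ is part of a solution}\right\}.$$

**Lemma 2.** *The following hold for either choice of $\lambda$.*

*(i) An algorithm turns each pair of words into a linear system with $S=\{0\}$ if the pair is matchable, and $S=[0,1]$ otherwise.*

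*(ii) There is a linear system with $S=[0,s^*]$, where $s^*$ is not computable.*

**Proof.** See Appendix A. ∎

The proof reads words as numbers and tracks their squared difference by a linear recursion. This device comes from the theory of probabilistic automata; see Claus (1981), Blondel and Canterini (2003) and Rote (2024).

## 3 Main Results

I first show that three marginal distributions can represent any solvable linear system. I then apply this to the examples.

### 3.1 Characterization

Fix positive integers $c_0,c_2$ and put $c_1=-c_0-c_2$. In the Cantor case, take $c_0=c_2=1$. A joint distribution of $(Z_0,Z_1,Z_2)$ with given marginals is *admissible* if, with probability one,
$$Z_0+Z_1+Z_2=0\tag{1}$$
and, in the uniform case only,
$$Z_0/c_0\le Z_2/c_2.\tag{2}$$
For $c=(1,-2,1)$ and $Z_d=c_dY_d$, condition (1) says that each individual's response is linear. Condition (2) says that it is nondecreasing.

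**Theorem 1.** *Given a solvable linear system with value set $S$ and a rational $\varepsilon\in(0,1)$, an algorithm constructs the following.*

*(i) When $c_0=c_2=1$: three $\lambda$-mixtures and rational numbers $\delta>0$ and $1-\varepsilon\le\kappa\le\alpha\le1$ such that, over all admissible joint distributions, the set of values of*
$$\Pr\big((Z_2-Z_0)/2\le\delta\big)$$
*is exactly $\{\alpha-\kappa s:s\in S\}$. Under each of them, $\Pr((Z_2-Z_0)/2=\delta)=0$.*

*(ii) Three $\lambda$-mixtures, with means summing to zero, that have an admissible joint distribution if and only if $1\in S$.*

**Proof.** See Appendix A. ∎

The marginals consist of short, widely separated cells, placed so that (1) leaves only three kinds of individuals.

Individuals of the first kind have nearly the same outcome at all three levels. The marginals force their average effect to be zero, so monotonicity forces each of their effects to be zero. Their unknown density therefore enters all three marginals in the same form. This allows one unknown function to be used in several equations.

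Individuals of the second kind carry the remaining mass from these cells to other cells, whose known densities state the equations. A comparison of second moments forces their potential outcomes to be affine functions of one another. The unknown functions are thus moved and rescaled without being blurred.

Individuals of the third kind form a long chain and make up almost the whole population. The masses left at the ends of the chain determine the fraction of them whose effect exceeds $\delta$. That fraction is $\int h\,d\lambda$.

### 3.2 Economic Examples

#### 3.2.1 Concave/Convex Treatment Response in a Three-Arm Experiment

**Theorem 2.** *Consider Example 1 with histogram marginals. Fix rational numbers $\delta>0$ and $\varepsilon\in(0,1/2)$.*

*(i) An algorithm turns each pair of words into three compatible histograms with the following property. The identification region of $F_\Delta(\delta)$ is a single point of $[1-\varepsilon,1]$ if the pair is matchable, and an interval containing $[\varepsilon,1-\varepsilon]$ otherwise. Hence point identification is undecidable. No algorithm approximates $F^L_\Delta(\delta)$ for all compatible histograms to within a fixed error below $1/2$.*

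*(ii) There are three compatible histograms for which $F^L_\Delta(\delta)$ is not a computable number.*

*(iii) It is undecidable whether three histograms are compatible.*

*All three statements also hold under convex treatment response.*

**Proof.** See Appendix A. ∎

A common way to compute bounds is to discretize the outcomes and solve a linear program. By part (i), no computable rule for choosing the grid guarantees a nontrivial accuracy for all compatible histograms. By part (ii), even a method designed for one particular experiment may be unable to reach every prescribed accuracy. Part (iii) contrasts with MTR, whose empirical content is first-order stochastic dominance.

**Remark 1.** The concave case extends to any larger number of arms. Give every higher level the marginal $\mu_2$. Monotonicity makes the new outcomes equal to $Y_2$, which preserves concavity and leaves the identification region unchanged.

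#### 3.2.2 The Entire DTE with Two Marginal Distributions

**Theorem 3.** *Given $\mu_1$, $\mu_2$ and a candidate distribution $\nu$ of $\Delta$, it is undecidable whether $\nu$ belongs to the identification region, in each of the following cases.*

*(i) Example 2, for any fixed rational input levels, under concave or under convex response, when $\mu_1,\mu_2,\nu$ are histograms.*

*(ii) Example 3, under MTR or with no restriction, when $\mu_1,\mu_2,\nu$ are Cantor mixtures.*

**Proof.** See Appendix A. ∎

Part (i) concerns the model for which Kim (2014, Corollary 2) gives pointwise formulas. No checkable counterpart exists for the DTE as a function. Part (ii) shows that the possible distributions of a difference of two random variables have no algorithmic description covering all Cantor mixtures.

#### 3.2.3 Robustness to Small Violations

Kim (2014, Remark 3) considers imposing a support restriction only with high probability. In Example 1, define
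$$L(\theta)=\inf\Pr(\Delta<\delta),\qquad U(\theta)=\sup\Pr(\Delta\le\delta).$$
Both are taken over joint distributions with the given marginals that assign probability at least $\theta$ to $C$. For histograms and rational $\delta$, a change of units makes $\delta$ and all bin endpoints integers.

**Proposition 1.** *In Example 1, let the histograms be compatible, and let $\delta$ and their bin endpoints be integers. For rational $\theta\in(0,1)$ and integer $n\ge1/\theta$, the finite linear programs in Appendix B have values $L_n(\theta)$ and $U_n(\theta)$ with*
$$0\le L(\theta)-L_n(\theta)\le\frac1{n(1-\theta)},\qquad 0\le U_n(\theta)-U(\theta)\le\frac1{n(1-\theta)}.$$
*Moreover, $L(\theta)\to L(1)$ and $U(\theta)\to U(1)$ as $\theta\to1$.*

**Proof.** See Appendix B. ∎

**Remark 2.** For the histograms of Theorem 2(ii), $L(1)=F^L_\Delta(\delta)$, since $\Delta$ has no atom at $\delta$ under the restriction. Suppose an algorithm could find, for each desired accuracy, a rational $\theta<1$ with $L(\theta)$ that close to $L(1)$. Proposition 1 would then make $L(1)$ computable. So the relaxed bounds converge to the sharp bounds, but in this example at no computable rate.

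## 4 Conclusion

With three equally spaced treatment levels and histogram marginals, sharp bounds on the DTE under concave response cannot in general be computed. With two marginals, membership in the identification region of the entire DTE is undecidable in the cases of Theorem 3.

These are worst-case results. The experiments in Theorem 2 have an exactly linear mean response, so they lie on the boundary of the concave model. For compatible histograms, Proposition 1 shows that allowing any stated fraction of violations restores a numerical guarantee.

One case remains open. I have not determined whether membership is decidable under MTR alone, or with no restriction, when all three distributions are histograms. For histograms, my proof needs the order constraint (2).

## Appendix A

This appendix proves Lemma 2 and Theorems 1–3. Relations between functions hold $\lambda$-almost everywhere.

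### Proof of Lemma 2

Assign a pair of words $(u_i,w_i)$ to each index $i=0,\dots,k-1$. The assignment is specified below. Let $|u|$ be the length of a word, and let $\langle u\rangle\in[0,1)$ be the number with ternary expansion $0.u$. Distinct words give distinct numbers, because no letter is zero. Put $\gamma_i=9^{-|u_i|-|w_i|}$.

For a possibly empty string $\sigma=i_1\cdots i_n$ of nonzero indices, define
$$A_\sigma=\langle u_{i_1}\cdots u_{i_n}u_0\rangle,\qquad B_\sigma=\langle w_{i_1}\cdots w_{i_n}w_0\rangle,\qquad g_\sigma=(A_\sigma-B_\sigma)^2,$$
$$\gamma_\sigma=\gamma_{i_1}\cdots\gamma_{i_n},\qquad T_\sigma=T_{i_1}\circ\cdots\circ T_{i_n},\qquad I_\sigma=T_\sigma T_0[0,1].$$
The sets $I_\sigma$ partition $[0,1]$ up to $\lambda$-null sets, and $\lambda(I_\sigma)=k^{-n-1}$. The difference $A_\sigma-B_\sigma$ is an integer multiple of $(\gamma_\sigma\gamma_0)^{1/2}$. Therefore
$$g_\sigma=0\ \text{ if the two words agree},\qquad g_\sigma\ge\gamma_\sigma\gamma_0\ \text{ otherwise}.\tag{A.1}$$

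Let $m_\sigma=(A_\sigma,B_\sigma,A_\sigma^2,A_\sigma B_\sigma,B_\sigma^2)\in[0,1]^5$. Note that $A_{i\sigma}=\langle u_i\rangle+3^{-|u_i|}A_\sigma$, and similarly for $B$. Hence there are rational affine maps $\Gamma_i$ with $m_{i\sigma}=\Gamma_i(m_\sigma)$. Introduce unknowns $f=(f_1,\dots,f_5)$ and the equations
$$f(T_0x)=m_\emptyset,\qquad f(T_ix)=\Gamma_i(f(x))\quad(i\ne0).$$
By induction on the length of $\sigma$, their unique solution equals $m_\sigma$ on $I_\sigma$. Thus $g=f_3-2f_4+f_5$ equals $g_\sigma$ on $I_\sigma$.

**Part (i).** Let $(u_0,w_0)$ be the given pair. Assign the pairs of Lemma 1 to the nonzero indices, with repetitions so that $k$ is a power of two. Add unknowns $h,\psi$ and the conditions
$$\psi(T_0x)=\gamma_0h(x),\qquad\psi(T_ix)=\gamma_i\psi(x)\quad(i\ne0),\qquad\psi\le g.$$
For any $h$, the equations determine a function $\psi$ with values in $[0,1]$, namely $\psi(T_\sigma T_0x)=\gamma_\sigma\gamma_0h(x)$. The inequality therefore says that $\gamma_\sigma\gamma_0h\le g_\sigma$ for every $\sigma$. By (A.1), this is equivalent to $h=0$ if the pair is matchable. Otherwise it holds for every $h$.

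**Part (ii).** Let $u_0$ and $w_0$ be empty. Assign $(1,\emptyset),(2,\emptyset),(\emptyset,1),(\emptyset,2)$ to four nonzero indices. Assign the pairs of Lemma 1, with repetitions, to the other nonzero indices, which I call *list indices*. Add an unknown $h$ and the conditions
$$h\le g,\qquad h(T_ix)\ge\gamma_ih(x)\quad\text{for every list index }i.$$

Put $h^*_\sigma=\inf_\tau g_{\tau\sigma}/\gamma_\tau$, where $\tau$ ranges over possibly empty strings of list indices. For any solution and almost every $x\in I_\sigma$,
$$\gamma_\tau h(x)\le h(T_\tau x)\le g_{\tau\sigma},$$
so $h\le h^*_\sigma$ on $I_\sigma$. Conversely, $h^*_\sigma\le g_\sigma\le1$, and $h^*_{i\sigma}\ge\gamma_ih^*_\sigma$ for each list index $i$. The function equal to $h^*_\sigma$ on each $I_\sigma$ is therefore a solution, as is its multiple by any number in $[0,1]$. Hence
$$S=[0,s^*],\qquad s^*=\sum_\sigma\lambda(I_\sigma)h^*_\sigma .$$

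Let $h^n_\sigma$ be the minimum of $g_{\tau\sigma}/\gamma_\tau$ over strings $\tau$ of length at most $n$, and put $s_n=\sum_\sigma\lambda(I_\sigma)h^n_\sigma$. The numbers $h^n_\sigma$ can be calculated exactly. The series has a geometrically bounded tail, so $s_n$ can be calculated to any accuracy. By dominated convergence, $s_n\downarrow s^*$.

Suppose that $s^*$ is computable. Given $(u,w)$, choose a string $\sigma$ of the four special indices that spells this pair. By (A.1), $h^*_\sigma=0$ if the pair is matchable, and $h^*_\sigma\ge\gamma_\sigma$ otherwise. Search for an $n$ with $s_n-s^*<\lambda(I_\sigma)\gamma_\sigma$. Every term in the series for $s_n-s^*$ is nonnegative, so $h^n_\sigma-h^*_\sigma<\gamma_\sigma$. The pair is then matchable if and only if $h^n_\sigma<\gamma_\sigma$. This contradicts Lemma 1. ∎

### Proof of Theorem 1

The proof has six steps. The use of widely separated numbers and complementary copies is modeled on the reductions for numerical matching problems in Garey and Johnson (1979). The additional difficulty is to control the joint distribution inside the cells, which is done in Step 4.

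**Step 1. A normal form.** Replace each inequality $\ell\ge0$ by an equation $\ell=Bf$. Here $f$ is a new unknown, and $B$ is a positive integer that bounds $\ell$ when its arguments lie in $[0,1]$.

Next, replace each $f_j(T_ix)$ by a new unknown $f_{j,i}(x)$. The relations $f_{j,i}=f_j\circ T_i$ for all $i$ are equivalent to the equation of measures
$$k(1-f_j)\lambda+\sum_iT_{i\#}(f_{j,i}\lambda)=k\lambda .$$
In the other equations, clear denominators, write $-f=(1-f)-1$, and multiply by $\lambda$. Write each positive integer coefficient as a repetition of terms. Every equation now has the form
$$\sum_{v\in E}T_{v\#}(\varphi_v\lambda)=\beta_E.\tag{A.2}$$
Here $E$ is the set of its terms, and different equations have disjoint sets of terms. Each $\varphi_v$ is an unknown $f$ or its complement $1-f$, and each $T_v$ is the identity or some $T_i$.

Put $\bar\beta_E=\sum_{v\in E}T_{v\#}\lambda-\beta_E$. Both $\beta_E$ and $\bar\beta_E$ are integer multiples of $\lambda$. They are nonnegative because the system is solvable.

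For each equation, add a copy with new terms, in which every $\varphi_v$ is complemented and the right side is $\bar\beta_E$. The copy is equivalent to the original. Call the term sets of all these equations *groups of type 1*. Add two more terms $v^-$ and $v^+$, with $\varphi_{v^-}=h$, $\varphi_{v^+}=1-h$ and identity maps. They form the *output groups* $E^-=\{v^-\}$ and $E^+=\{v^+\}$, which have type 1 but carry no equation. Let $V$ be the set of all terms.

Each unknown $f$ now occurs equally often as $f$ and as $1-f$. Arrange its occurrences in an alternating cycle $v_1,\dots,v_{2n}$, with $v_{2n+1}=v_1$. Introduce the following further groups.

- Each pair $\{v_{2i-1},v_{2i}\}$ is a group of *type 0*, with $T(x)=x$ for both members.
- Each pair $\{v_{2i},v_{2i+1}\}$ is a group of *type 2*, with $T(x)=-x/2$ for both members.

Give each of them equation (A.2) with $\beta_E=\bar\beta_E=T_\#\lambda$. This equation says that the two functions sum to one. Groups of different types are regarded as distinct, even if they have the same members.

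Each $v\in V$ belongs to exactly one group $E(v,d)$ of each type $d\in\{0,1,2\}$, with a map $T_{v,d}$. Treat the functions $\varphi_v:[0,1]\to[0,1]$ as separate unknowns. The equations of types 0 and 2 force all occurrences of an original unknown to be consistent. The solutions of (A.2) for all nonoutput groups thus correspond to the solutions of the original system, with $h=\varphi_{v^-}=1-\varphi_{v^+}$.

**Step 2. The marginal distributions.** Choose an integer $N\ge4|V|/\varepsilon$ and put
$$K=10|c_1|,\qquad K'=|c_1|K,\qquad H=NK,\qquad M=4|V|+N.$$
For a group of type $d$, let $d'>d''$ be the other two elements of $\{0,1,2\}$. The one exception is $E^-$, for which $d'=0$ and $d''=2$. Attach an integer $\xi_v$ to each term and an integer $\eta_E$ to each group, to be chosen below.

A *cell* is a measure, called its profile, multiplied by a scale factor in its argument and then translated to a center. The cells are listed below, with $e\in\{0,1\}$.

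| Cell | Marginal | Center | Profile | Scale |
|---|---|---|---|---|
| $P(v,d,e)$ | $d$ | $c_d(\xi_v+eH)$ | $\lambda$ | $c_d$ |
| $Q(E,e)$, $E$ nonoutput of type $d$ | $d'$ | $\eta_E-c_deH$ | $\beta_E$ if $e=1$; $\bar\beta_E$ if $e=0$ | $c_d$ |
| $R(v,d)$ | $d''$ | $-c_d\xi_v-\eta_{E(v,d)}$ | $(-\mathrm{id}-T_{v,d})_\#\lambda$ | $c_d$ |
| $G_0(i)$, $0\le i\le N$ | $0$ | $\eta_{E^-}+iK'$ | $\lambda$ | $c_1$ |
| $G_2(j)$, $0\le j\le N$ | $2$ | $\eta_{E^+}+jK'$ | $\lambda$ | $c_1$ |
| $G_1(l)$, $1\le l\le N$ | $1$ | $-\eta_{E^-}-\eta_{E^+}-(2l-1)K'$ | $\lambda$ | $-2c_1$ |

Write $Q(E^-,e)=G_0(eN)$ and $Q(E^+,e)=G_2(eN)$. Since $NK'=-c_1H$, their centers agree with the formula in the second row.

The distribution of $Z_d$ is the sum of the cells in marginal $d$, divided by $M$. Step 3 shows that it has total mass one, so it is a $\lambda$-mixture.

The *offset* of a point in a cell is its difference from the center. Offsets are at most $2|c_1|$ in absolute value. Each center is a linear form in $(\xi,\eta)$ plus a multiple of $K$.

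Take the $\xi_v$ and $\eta_E$ to be distinct positive powers of an integer $\Lambda$, with the higher powers given to the $\eta_E$. Then reverse the sign of $\eta_{E^-}$. Every fixed nonzero linear form in $(\xi,\eta)$ tends to $+\infty$ or $-\infty$ as $\Lambda$ grows. I claim that four properties hold for large $\Lambda$.

*(a) Distinct cells of one marginal have disjoint supports.*

Their centers either have different linear forms or differ by a nonzero multiple of $K>4|c_1|$.

*(b) Three points, one from each marginal, can sum to zero only if their cells form one of the following triples:*

- a *diagonal triple* $(v,e)$, consisting of $P(v,0,e),P(v,1,e),P(v,2,e)$;
- a *link* $(v,d,e)$, consisting of $P(v,d,e),Q(E(v,d),e),R(v,d)$;
- a *chain triple*, consisting of $G_0(i),G_1(l),G_2(j)$ with $i+j=2l-1$.

For large $\Lambda$, the three linear forms must cancel identically. The three offsets sum to at most $6|c_1|<K$ in absolute value, so the multiples of $K$ must cancel too.

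If $G_1(l)$ occurs, cancellation of $\eta_{E^-}$ and $\eta_{E^+}$ forces a chain triple. Otherwise each center contains at most one $\eta_E$, with coefficient $\pm1$. This leaves two cases.

In the first, all three cells are $P$ cells. No nonempty proper subset of $c_0,c_1,c_2$ sums to zero, so they share the same $v$ and the same $e$.

In the second, one cell contains $+\eta_E$, one is $R(v,d)$ with $E(v,d)=E$, and one is a $P$ cell. The first two occupy marginals $d'$ and $d''$, so the $P$ cell is in marginal $d$. Cancellation of $\xi_v$ makes it $P(v,d,e)$ for some $e$. Cancellation of the multiples of $K$ then makes the first cell $Q(E,e)$.

*(c) On links and chain triples, $z_0/c_0<z_2/c_2$.*

The linear form of $z_2/c_2-z_0/c_0$ contains at least one $\eta_E$. By the choice of $d'$ and $d''$, the coefficient of $\eta_{E^-}$ is negative whenever it occurs, and that of any other $\eta_E$ is positive whenever it occurs. These terms dominate the terms in $\xi$.

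*(d) Let $c_0=c_2=1$ and $\delta=(\eta_{E^+}-\eta_{E^-})/2$. Then $(z_2-z_0)/2-\delta$ is negative on diagonal triples. For each $(v,d)$, it has one strict sign on the two links $(v,d,0)$ and $(v,d,1)$.*

On a diagonal triple, $z_2-z_0$ is bounded while $\delta$ grows with $\Lambda$. On a link, the coefficients of $\xi_v$ in the three centers are $c_d,0,-c_d$, which are distinct. So $z_2-z_0-2\delta$ has a nonzero linear form, and this form does not depend on $e$.

These arguments require only finitely many inequalities between rational numbers. A suitable $\Lambda$ can therefore be found by trial.

**Step 3. Every solution gives an admissible distribution.** Given a solution, put $\varphi_{v,1}=\varphi_v$ and $\varphi_{v,0}=1-\varphi_v$. Place mass as follows.

- On the diagonal triple $(v,e)$, use offsets $(c_0x,c_1x,c_2x)$, with $x$ distributed as $(1-\varphi_{v,e})\lambda$.
- On the link $(v,d,e)$, use offsets $c_d\,(x,\,T_{v,d}x,\,-x-T_{v,d}x)$ in its $P$, $Q$ and $R$ cells, with $x$ distributed as $\varphi_{v,e}\lambda$.
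- For each $l$, use offsets $c_1(x,-2x,x)$ on two chain triples. On $(i,j)=(l-1,l)$, distribute $x$ as $h\lambda$. On $(i,j)=(l,l-1)$, distribute it as $(1-h)\lambda$.

The $P$ and $R$ cells are filled exactly. The nonoutput $Q$ cells are filled exactly by (A.2). The cells $G_0(0)$ and $G_2(N)$ receive $h\lambda$ from the chain and $(1-h)\lambda$ from an output link. For $G_0(N)$ and $G_2(0)$ the roles are reversed. Every other $G$ cell receives $h\lambda+(1-h)\lambda$ from the chain.

The total mass is $|V|+3|V|+N=M$. Condition (1) holds throughout. Condition (2) holds with equality on diagonal triples, and elsewhere by (c). Dividing by $M$ gives an admissible distribution. Since the system is solvable, the three marginals are probability distributions whose means sum to zero.

**Step 4. Every admissible distribution gives a solution.** Multiply an admissible distribution by $M$. By (a) and (b), it splits into measures on the listed triples.

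Let $\rho_{v,e}$ be the measure on the diagonal triple $(v,e)$. Use coordinates $(x_0,x_1,x_2)$, where $x_d$ is the offset divided by $c_d$. Let $\omega_{v,d,e}$ be the measure on the link $(v,d,e)$. Use coordinates $(p,q,r)$, which are the offsets in its $P$, $Q$ and $R$ cells divided by $c_d$. Then $\sum_dc_dx_d=0$ and $p+q+r=0$. Put
$$\rho_v=\rho_{v,0}+\rho_{v,1},\qquad\omega_{v,d}=\omega_{v,d,0}+\omega_{v,d,1}.$$

The cell $P(v,d,e)$ belongs to just two triples, so
$$(p\text{-marginal of }\omega_{v,d,e})+(x_d\text{-marginal of }\rho_{v,e})=\lambda.\tag{A.3}$$

Let $\omega^\circ_{v,d}$ be the image of $\lambda$ under $x\mapsto(x,\,T_{v,d}x,\,-x-T_{v,d}x)$. The cell $R(v,d)$ shows that $\omega_{v,d}$ and $\omega^\circ_{v,d}$ have the same $r$-marginal. For a nonoutput group $E$ of type $d$, the cells $Q(E,0)$ and $Q(E,1)$ show that $\sum_{v\in E}\omega_{v,d}$ and $\sum_{v\in E}\omega^\circ_{v,d}$ have the same $q$-marginal. Together with (A.3), this gives, for any continuous functions $\Phi_v,\Psi,\Xi_v$,
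$$\sum_{v\in E}\int\big\{\Phi_v(p)+\Psi(q)+\Xi_v(r)\big\}\,d(\omega_{v,d}-\omega^\circ_{v,d})=\sum_{v\in E}\left\{\int\Phi_v\,d\lambda-\int\Phi_v(x_d)\,d\rho_v\right\}.\tag{A.4}$$

*First, $x_0=x_1=x_2$ almost everywhere on diagonal triples.*

In the uniform case, apply (A.4) to the integrand $p+q+r=0$ and sum over all groups of type $d\in\{0,2\}$. These groups partition $V$, so
$$\sum_v\int x_0\,d\rho_v=|V|\int x\,d\lambda=\sum_v\int x_2\,d\rho_v .$$
Condition (2) says that $x_0\le x_2$. Hence $x_0=x_2$ almost everywhere, and $\sum_dc_dx_d=0$ gives the same value for $x_1$.

In the Cantor case, all three coordinates lie in the Cantor set, and $x_1=x_0/2+x_2/2$. The two summands have ternary digits in $\{0,1\}$, so they add without carries. By (A.3), almost every $x_1$ has a unique ternary expansion. Its digits lie in $\{0,2\}$, so the digits of the two summands agree. Again $x_0=x_1=x_2$.

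Write $x$ for the common value.

*Second, $q=T_{v,d}(p)$ almost everywhere on the links of nonoutput groups.*

Let $T(x)=ax+b$ with $a>-1$. When $p+q+r=0$, expansion gives
$$\frac{(q-T(p))^2}{1+a}=(ap^2+2bp)+q^2+\left\{b^2+2br-\frac{a(r+b)^2}{1+a}\right\}.$$
For $T=T_{v,d}$, the left side vanishes under $\omega^\circ_{v,d}$. Writing $T_{v,d}(x)=a_vx+b_v$, equation (A.4) becomes
$$\sum_{v\in E}\frac1{1+a_v}\int(q-T_{v,d}(p))^2\,d\omega_{v,d}=\sum_{v\in E}\int(a_vx^2+2b_vx)\,d(\lambda-\rho_v).\tag{A.5}$$
All slopes exceed $-1$, so every term on the left is nonnegative.

Put $D=\sum_v\int x^2\,d(\lambda-\rho_v)$. Summing (A.5) over groups of type 0, where $a_v=1$ and $b_v=0$, gives $D\ge0$. Summing over groups of type 2, where $a_v=-1/2$ and $b_v=0$, gives $-D/2\ge0$. Hence $D=0$, and $q=T_{v,d}(p)$ on all links of types 0 and 2.

On links of type 0 it follows that $r=-2p$. The cell $R(v,0)$ then shows that the $p$-marginal of $\omega_{v,0}$ is $\lambda$. By (A.3), the $x$-marginal of $\rho_v$ is $2\lambda-\lambda=\lambda$. The right side of (A.5) therefore vanishes for nonoutput groups of type 1 as well. This proves the second claim.

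*Third, the links define a solution.*

By (A.3) and the first claim, the $p$-marginal of $\omega_{v,d,e}$ does not depend on $d$ and is at most $\lambda$. Write it as $\varphi_{v,e}\lambda$. Since $\omega_{v,0}$ has $p$-marginal $\lambda$, it follows that $\varphi_{v,0}+\varphi_{v,1}=1$. Put $\varphi_v=\varphi_{v,1}$. By the second claim, the marginal constraint on $Q(E,1)$ is exactly (A.2). So the functions $\varphi_v$ form a solution, with $h=\varphi_{v^-}$.

**Step 5. Proof of part (i).** Take an admissible distribution and its solution from Step 4, and let $s=\int h\,d\lambda$. Let $n_{ij}$ be the mass on the chain triple containing $G_0(i)$ and $G_2(j)$.

The output links have masses $\int\varphi_{v^\pm,e}\,d\lambda$, just as in the construction of Step 3 for this solution. Each $G$ cell therefore leaves the same mass for the chain as it does there. So $i$, $j$ and $i+j=2l-1$ each have the same distribution under $(n_{ij})$ as in Step 3. Since $(j-i)^2=2i^2+2j^2-(i+j)^2$,
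$$\sum n_{ij}=N,\qquad\sum n_{ij}(j-i)=N(2s-1),\qquad\sum n_{ij}(j-i)^2=N.$$
The difference $j-i$ is odd, so it equals $\pm1$ wherever $n_{ij}>0$. The mass on $j-i=-1$ is then $N(1-s)$.

Now let $c_0=c_2=1$, so that $K'=40$. On a chain triple, $(z_2-z_0)/2-\delta$ is within $1$ of $20(j-i)$. The chain thus contributes mass $N(1-s)$ below $\delta$.

Each $\rho_v$ and each $\omega_{v,d}$ has mass one. By (d), diagonal triples and links contribute a known integer mass $n_0\le4|V|$ below $\delta$. This integer does not depend on the admissible distribution. No triple has mass at $\delta$. Hence
$$\Pr\big((Z_2-Z_0)/2\le\delta\big)=\frac{n_0+N}{M}-\frac NM\,s.$$
Take $\alpha=(n_0+N)/M$ and $\kappa=N/M\ge1-\varepsilon$. By Step 4, only values $s\in S$ occur. By Step 3, all of them occur.

**Step 6. Proof of part (ii).** Delete the three cells $P(v^-,d,0)$, $d=0,1,2$, and divide by $M-1$ instead of $M$. The deleted cells are the marginals of the measure $\rho^*$ on the diagonal triple $(v^-,0)$ with offsets $(c_0x,c_1x,c_2x)$ and $x$ distributed as $\lambda$. This measure satisfies (1) and (2). In particular, the new means still sum to zero.

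If $1\in S$, some solution has $h=1$. The construction of Step 3 then contains $\rho^*$, and removing it gives an admissible distribution for the new marginals.

Conversely, take an admissible distribution for the new marginals, multiply it by $M-1$, and add $\rho^*$. After division by $M$, this is admissible for the original marginals. In Step 4, the mass of $\rho_{v^-,0}$ is $\int(1-\varphi_{v^-,0})\,d\lambda=\int h\,d\lambda$. Here that mass is one, so $1\in S$. ∎

### Proof of Theorem 2

Apply Theorem 1 in the uniform case with $c=(1,-2,1)$, and let $\mu_d$ be the distribution of $Y_d=Z_d/c_d$. In both parts of that theorem,
$$E[Y_0-2Y_1+Y_2]=0.$$
Under concave response, $Y_0-2Y_1+Y_2\le0$. Under convex response the reverse holds. In either case $Y_0-2Y_1+Y_2=0$ almost surely, and monotonicity is then equivalent to $Y_0\le Y_2$. So the joint distributions satisfying either restriction are exactly the admissible ones, and $\Delta=(Z_2-Z_0)/2$. Rescaling the outcomes turns the threshold of Theorem 1 into the prescribed $\delta$.

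For (i), use Lemma 2(i) and Theorem 1(i). The identification region is $\{\alpha\}$ for a matchable pair and $[\alpha-\kappa,\alpha]$ otherwise. Here $\alpha\ge1-\varepsilon$ and $\alpha-\kappa\le\varepsilon$. Deciding point identification would contradict Lemma 1. So would approximating $F^L_\Delta(\delta)$ with error less than $1/2-\varepsilon$, and $\varepsilon$ can be taken arbitrarily small.

For (ii), use Lemma 2(ii) and Theorem 1(i). Then $F^L_\Delta(\delta)=\alpha-\kappa s^*$, with $\alpha$ and $\kappa>0$ rational. This number is not computable.

For (iii), use Lemma 2(i) and Theorem 1(ii). The histograms are compatible if and only if the pair is not matchable. ∎

### Proof of Theorem 3

Lemma 2(i) and Theorem 1(ii) give three marginals that have an admissible joint distribution if and only if a given pair is not matchable. Translating each $Z_d$ by $c_dB$ preserves (1) and (2). For a large integer $B$, the marginals of $Z_0$ and $Z_2$ are then supported on $(0,\infty)$.

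For concave response, use the uniform case with $c_0/c_2=(t_2-t_1)/(t_1-t_0)$. Define $\nu,\mu_1,\mu_2$ through
$$\Delta=Z_0,\qquad Y_1=Z_2,\qquad Y_2=-Z_1.\tag{A.6}$$
Condition (1) is $\Delta=Y_2-Y_1$, and condition (2) is concavity. Monotonicity follows from the supports of $\nu$ and $\mu_1$. So $\nu$ is in the identification region exactly when an admissible distribution exists.

For convex response, take $c_2/c_0=(t_2-t_1)/(t_1-t_0)$ and exchange $Z_0$ and $Z_2$ in (A.6). Condition (2) is then convexity. This proves (i).

For (ii), use (A.6) in the Cantor case, where admissibility requires only (1). MTR holds automatically because $\nu$ is supported on $(0,\infty)$. With or without MTR, $\nu$ is in the identification region exactly when the pair is not matchable. ∎

## Appendix B

This appendix defines the linear programs of Proposition 1 and proves the error bounds.

Let $(J_0,J_1,J_2)$ be integer-valued, with $J_d$ distributed as $\lfloor nY_d\rfloor$. Put
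$$C_n=\{j:\ j_0\le j_1\le j_2,\ \ j_0+j_2\le2j_1+1\}.$$
Over all joint distributions with these marginals and $\Pr(J\in C_n)\ge\theta$, define
$$L_n(\theta)=\min\Pr(J_2-J_1<n\delta),\qquad U_n(\theta)=\max\Pr(J_2-J_1\le n\delta).$$
These are finite linear programs with rational data.

### Proof of Proposition 1

Given $Y$, set $J_d=\lfloor nY_d\rfloor$. If $Y\in C$, then $J\in C_n$, because $J_0+J_2\le2nY_1<2J_1+2$. Since $n\delta$ is an integer,
$$\{J_2-J_1<n\delta\}\subseteq\{\Delta<\delta\},\qquad\{\Delta\le\delta\}\subseteq\{J_2-J_1\le n\delta\}.$$
Hence $L_n(\theta)\le L(\theta)$ and $U_n(\theta)\ge U(\theta)$.

Conversely, take a feasible $J$ and an independent $X$ uniform on $[0,1]$. The variables $Y_d=(J_d+X)/n$ have marginals $\mu_d$, and $\Delta=(J_2-J_1)/n$. Whenever $J\in C_n$, the vector $(Y_0-1/n,\,Y_1,\,Y_2)$ lies in $C$.

The distribution $\mu_0$ is a mixture of uniform distributions on unit intervals. Its total variation distance from its translate by $1/n$ is therefore at most $1/n$. So there is a variable with distribution $\mu_0$ that equals $Y_0-1/n$ with probability at least $1-1/n$. Using it as the baseline outcome leaves $\Delta$ unchanged and gives $C$ probability at least $\theta-1/n$. Thus
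$$L(\theta-1/n)\le L_n(\theta),\qquad U(\theta-1/n)\ge U_n(\theta).$$

By compatibility, $L$ is defined on $[0,1]$ and takes values in $[0,1]$. It is convex, because joint distributions can be mixed. Therefore
$$L(\theta)-L(\theta-1/n)\le\frac1n\cdot\frac{L(1)-L(\theta)}{1-\theta}\le\frac1{n(1-\theta)}.$$
The same argument applies to $1-U$. This proves the error bounds.

Finally, let $\theta\to1$ and choose joint distributions that attain $L(\theta)$ up to a vanishing error. Their marginals are fixed, so a subsequence converges weakly. The limit assigns probability one to the closed set $C$. Since $\{\Delta<\delta\}$ is open, $L(1)\le\liminf L(\theta)$. The reverse inequality holds because $L$ is nondecreasing. Applying the same argument to the open set $\{\Delta>\delta\}$ gives the result for $U$. ∎
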